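# THE MINIMAX SAMPLE COMPLEXITY OF IDENTIFYING INTERACTIONS AMONG CATEGORICAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactions among categorical predictors can be selected by finding the best decision tree (DT) that survives a LASSO screening rule. A Monte Carlo tree search is known to find this DT with probability tending to one, but that result gives no rate. We determine how many records the problem requires. Suppose there are $q$ predictors with at most $K$ values each, and screening discards cells of probability below $1/W$. For $q,K\ge4$ and $4\le W\le(K/2)^{\lfloor q/2\rfloor}$, excess loss $\varepsilon$ at constant confidence and screening tolerance takes

$$\Theta\Big(\frac{qW}{\varepsilon^2}+\frac{qWK}{\varepsilon\log K}\Big)$$

records. For large $K$, this is fewer than the number of leaves the DT may have, and empirical risk minimization cannot achieve it. We also give a tree search whose probability of missing the optimal DT decays exponentially, even when it follows only one path per record.

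## 1 INTRODUCTION

Each leaf of a DT is a conjunction of conditions on categorical predictors, so choosing a DT amounts to choosing a set of interactions. Anonymous (n.d.) derives a family of candidate DTs from safe screening for the LASSO and searches it with a method called MCTs-IS. The main result of that paper, its Theorem 5, states that $P(\hat T_t=T^*)\to1$, where $T^*$ is the candidate with the least squared loss. Its proof assumes a binary response, a lower bound on leaf probabilities, and a margin between every screening score and the threshold.

This leaves open how much data is needed. The question matters most when predictors have many values, as in the click-through data of that paper, where 23 fields have about 1.5 million values in total. Many leaves then receive one record or none, and their empirical loss is zero whether or not the interaction is useful.

**Contributions.** We propose a debiased tree search for interaction selection (DTS-IS) and strengthen the convergence theorem in three ways.

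- Theorem 1 bounds the excess loss at finite sample size, for every distribution with responses in $[0,1]$.
- Theorem 2 gives exact identification with exponentially small error under the margin assumption alone. It also gives almost sure identification with none of the three assumptions.
- Theorem 3 determines the minimax sample complexity up to constants. The lower bound applies to all learners, including MCTs-IS.

The upper bounds concern the same target $T^*$, but they are proved for our search rather than for the selection rule of MCTs-IS.

**Related Work.** Chaouki et al. (2024) prove almost sure convergence of a Thompson sampling search to the DT with the best penalized accuracy, and leave finite-time guarantees open. Rules of the UCT type, as used in MCTs-IS, can need a number of iterations that is a tower of exponentials in the depth (Coquelin & Munos, 2007). Xu et al. (2026) study the prediction risk of empirically optimal DTs. Our objective scores the selected partition and does not require learning its leaf values.

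Empirical impurity is known to favor predictors with many values, and corrections were proposed by Dobra & Gehrke (2001) and Nowozin (2012). Saving a logarithmic factor on large alphabets originates in entropy estimation (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). Jiao et al. (2015) also apply it to Chow–Liu trees, and Jiao et al. (2017) show that estimating an optimal risk can be easier than attaining it.

We borrow moment matching, polynomial duality and a change of measure from this literature. Zeng et al. (2024) use these tools for a related functional of discrete covariates. Our alternating weights are in the spirit of the smoothed Good–Toulmin estimator (Orlitsky et al., 2016). What is new here is the uniform analysis over screened DTs and a lower bound for selecting among them that is tight in $q$, $K$, $W$, depth and accuracy together.

**Organization.** Section 2 formulates the problem, Section 3 describes DTS-IS, and Section 4 states the results. Appendices A and B prove the upper and lower bounds.

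## 2 THE PROBLEM FORMULATION

### 2.1 Screened DTs

Records $(x,y)$ are i.i.d. Each of $x_1,\dots,x_q$ takes at most $K$ values, and $y\in[0,1]$. The letters $c,C$ denote positive universal constants that may change between occurrences.

A *cell* $A$ is a conjunction of conditions $x_i=j$ on distinct predictors. Let $p_A$ be its probability, and let $\mu_A,\sigma_A^2$ be the conditional mean and variance of $y$, taken as zero if $p_A=0$. For a given $c_F\ge0$, its screening score is

$$s(A)=\mathbb E[y1_A]+c_F\sqrt{p_A}.$$

Splitting a cell on an unused predictor creates one child for each value.

**Definition 1 (Screened DT).** *Fix $1\le d\le q$. A split is $\lambda$-admissible if some child has score at least $\lambda$. The family $\mathcal T(\lambda)$ consists of the DTs with at most $d$ splits on each path and only $\lambda$-admissible splits. Put*

$$L(T)=\sum_{A\text{ leaf of }T}p_A\sigma_A^2,\qquad L^*(\lambda)=\min_{T\in\mathcal T(\lambda)}L(T).$$

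*An optimal DT is a minimizer that cannot be split further within $\mathcal T(\lambda)$.*

Splitting never increases $L$, so an optimal DT exists. For $d=q$, it is the $T^*$ of Anonymous (n.d., Eq. 4 and Theorem 4).

### 2.2 Approximate identification

Assume $0<\lambda\le1+c_F$, since no score exceeds $1+c_F$. Define $W\ge1$ by $1/W+c_F/\sqrt W=\lambda$. A cell with score at least $\lambda$ has probability at least $1/W$. We use

$$D=d\log(eq/d),\qquad V=WD,\qquad \Lambda=dWK.$$

There are at most $e^D$ sets of at most $d$ predictors.

Scores arbitrarily close to $\lambda$ cannot be classified from a bounded sample, so distribution-free statements need a tolerance.

**Definition 2.** *For $0<\eta\le1/2$, a DT $T$ is $(\varepsilon,\eta)$-optimal if $T\in\mathcal T((1-\eta)\lambda)$ and $L(T)\le L^*((1+\eta)\lambda)+\varepsilon$.*

## 3 THE PROPOSED DTS-IS METHOD

A *schedule* partitions the sets of at most $d$ predictors into classes $\mathcal S_1,\dots,\mathcal S_M$. A round uses one new record for each class, so $n$ rounds use $Mn$ records. We consider two schedules.

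- The **full schedule** has $M=1$.
- The **path schedule** uses a symmetric chain decomposition of the subsets of $\{1,\dots,q\}$ (de Bruijn et al., 1951), truncated at size $d$. It has $M=\binom q{\min(d,\lfloor q/2\rfloor)}$ classes, each a chain under inclusion. An iteration therefore reads at most $d$ predictors and updates one path.

The iteration for $\mathcal S_a$ has three steps.

**1) Selection.** For each $S\in\mathcal S_a$, select the cell on $S$ that contains $x$.

**2) Expansion.** Create a node for each selected cell not seen before. Different orders of the same conditions share one node.

**3) Backpropagation.** Add $(1,y,y^2)$ to the counters of each selected node.

After $n$ rounds, the counters of $A$ give its count $N_A$, its empirical score $\hat s(A)$, and the unbiased sample variance $\hat v_A$ of its responses. We set $\hat v_A=0$ if $N_A\le1$. With $H=4dW\log(eq)$, define

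$$m=\max\{1,\lfloor\tfrac12\log_2(\Lambda/H)\rfloor\},\qquad \Gamma=\Lambda/m+H. \tag{1}$$

The loss of a leaf is estimated by

$$\hat\ell(A)=\frac1n\Big(N_A+\frac{(-1)^{N_A}}m\binom m{N_A}\Big)\hat v_A, \tag{2}$$

and $\hat L(T)$ is the sum of Eq. 2 over the leaves of $T$.

Let $\hat{\mathcal T}$ be the family in Definition 1 with $\hat s$ in place of $s$. DTS-IS returns a minimizer $\hat T_n$ of $\hat L$ among the maximal members of $\hat{\mathcal T}$. It uses the recursion of Anonymous (n.d., Eq. 7): a cell with no available split has value $\hat\ell(A)$, and any other cell takes the split whose children have the least total value.

## 4 THEORETICAL ANALYSIS

**Theorem 1.** *Let $0<\eta\le1/2$ and $u\ge1$, and suppose*

$$n\ge C(V+W\log W+Wu)/\eta^2. \tag{3}$$

*Under the full schedule, with probability at least $1-e^{-u}$, the output $\hat T_n$ is $(\varepsilon_n,\eta)$-optimal, where*

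$$\varepsilon_n=C\Big(\sqrt{\frac{V+u}n}+\frac\Gamma n\sqrt{1+\frac uH}\Big). \tag{4}$$

*Under the path schedule, the same holds with $H$ in place of $V$ in Eq. 4.*

Let $\Delta$ be the least positive value of $L(T)-L^*(\lambda)$ on $\mathcal T(\lambda)$, or $1$ if there is none.

**Theorem 2.** *(a) Suppose $|s(A)-\lambda|>\eta\lambda$ for all cells, where $0<\eta\le1/2$, and*

$$n\ge C\Big(\frac V{\Delta^2}+\frac\Gamma\Delta+\frac{V+W\log W}{\eta^2}\Big).$$

*Under the full schedule,*

$$P(\hat T_n\text{ is not an optimal DT})\le\exp\Big(-c\min\Big\{n\Delta^2,\ \frac{n\eta^2}W,\ \frac{Hn^2\Delta^2}{\Gamma^2}\Big\}\Big).$$

*Under the path schedule, the same holds with $H/\Delta^2$ in place of $V/\Delta^2$.*

*(b) Compute the output at round $n$ with threshold $\lambda_n=\lambda/(1+n^{-1/4})$. For every distribution and either schedule, almost surely $\hat T_n$ is an optimal DT at threshold $\lambda$ for all large $n$.*

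Let $n^*(\varepsilon,\eta)$ be the least number of records with which some learner returns an $(\varepsilon,\eta)$-optimal DT with probability at least $2/3$, for every distribution. The learner may read all predictors.

**Theorem 3.** *Let $K\ge4$, $4\le d\le q$ and $4\le W\le(K/2)^{\lfloor d/2\rfloor}$. For $0<\varepsilon<c$ and $0<\eta\le1/2$,*

$$c\,\Phi\le n^*(\varepsilon,\eta)\le\frac C{\eta^2}\,\Phi,\qquad \Phi=\frac V{\varepsilon^2}+\frac\Lambda{\varepsilon\log(2+\Lambda/V)}.$$

*The lower bound holds already for binary responses.*

**Remark 1.** Taking $d=q$ gives the rate in the abstract. If $K\ge\log^2(eq)$ or $d\le\sqrt q$, then $\Gamma\le C(V+\Lambda/\log(2+\Lambda/V))$, so DTS-IS with the full schedule attains the upper bound. A variant with sample splitting, given in Appendix A, attains it in all cases.

**Remark 2.** Empirical risk minimization is suboptimal. Fix $W\ge4$ and $q\ge d\ge2$, and put $\beta=1/(8W)$. With probability $1-\beta$, let $x=0$ and $y=1$. Otherwise let $y$ be a fair bit, let $x_1$ be independent and uniform on $K-1$ nonzero values, and let $x_2$ be a nonzero encoding of $y$ flipped with probability $1/4$. All other predictors are zero.

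Only the first split on $x_1$ or $x_2$ can divide this rare event. The resulting losses are $\beta/4$ and $3\beta/16$. If $n\to\infty$ with $n=o(K)$, almost all rare records are alone in their $x_1$ cell, so the empirical loss of that split tends to zero. The empirical minimizer then has excess loss $\beta/16$ with probability tending to one. Theorem 1 gives vanishing excess loss as soon as $n\log K/K\to\infty$.

## CONCLUSIONS AND FUTURE WORK

We have replaced a convergence statement for screened DTs by finite-sample bounds and the minimax sample complexity. The results are statistical: the search can take time exponential in $d$, and we report no experiments. We do not claim that the path schedule is optimal. The exact complexity when each record reveals only $d<q$ predictors is left open.

## REFERENCES

Anonymous. Identifying interactions among categorical predictors with Monte-Carlo tree search. Manuscript under double-blind review, n.d.

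A. Chaouki, J. Read, and A. Bifet. Online learning of decision trees with Thompson sampling. AISTATS, 2024.

P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. UAI, 2007.

N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. Nieuw Archief voor Wiskunde, 1951.

A. Dobra and J. Gehrke. Bias correction in classification tree construction. ICML, 2001.

D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. Random Structures & Algorithms, 1998.

R. M. Dudley. Central limit theorems for empirical measures. Annals of Probability, 1978.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. IEEE Transactions on Information Theory, 2015.

J. Jiao, Y. Han, I. Fischer-Hwang, and T. Weissman. Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203, 2017.

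S. Nowozin. Improved information gain estimates for decision tree induction. ICML, 2012.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

G. Valiant and P. Valiant. Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory, 2016.

Z. Xu, S. Ghosh, and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## APPENDIX A: UPPER BOUNDS

Lemma 1 controls screening, Lemma 2 the bias, and Lemma 3 the complexity of the DT family. Lemma 4 gives a uniform deviation bound. Besides the inequalities of Hoeffding and Bernstein, we use three standard facts.

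**(F1)** A set class of VC dimension at most $v$, where $v\ge1$, has under any probability measure an internal $\alpha$-cover of size $(2/\alpha)^{Cv}$ in symmetric difference, for $0<\alpha\le1$ (Dudley, 1978).

**(F2)** Such a class has at most $(en/v)^v$ traces on $n\ge v$ points. With probability at least $1-e^{-u}$, the empirical and true probabilities of all its pairwise symmetric differences agree within $C\sqrt{(v+u)/n}$. These are Sauer's lemma and the VC inequality.

**(F3)** The coordinates of independent multinomial vectors are negatively associated. Hoeffding's inequality therefore holds for sums of bounded nondecreasing functions of distinct coordinates (Dubhashi & Ranjan, 1998).

Put $F(p)=p+c_F\sqrt p$, so that $F(1/W)=\lambda$. We have $F(tp)\le\sqrt tF(p)$ for $t\le1$, and the reverse inequality for $t\ge1$. Since $s(A)\le F(p_A)$,

$$p_A<1/(4W)\ \Longrightarrow\ s(A)<\lambda/2, \tag{5}$$

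and likewise for empirical quantities. Let $\mathcal G$ be the family of DTs of depth at most $d$ whose internal nodes have probability at least $1/(4W)$. Then $\mathcal T(\lambda/2)\subseteq\mathcal G$.

**Lemma 1.** *Under Eq. 3, with probability at least $1-e^{-u}/2$,*

$$\mathcal T((1+\eta)\lambda)\subseteq\hat{\mathcal T}\subseteq\mathcal T((1-\eta)\lambda).$$

*Proof.* Fix a predictor set. Its cells are evaluated on $n$ common i.i.d. records. Pack the cells of probability below $1/(32W)$ into buckets of probability at most $1/(16W)$, all but one having probability at least $1/(32W)$. The buckets and the remaining cells number at most $33W$.

For a $[0,1]$ variable with mean $a$ and empirical mean $\hat a$, Bernstein's inequality gives $|\hat a-a|\le\sqrt{2av/n}+v/n$, except with probability $2e^{-v}$. This implies $|\sqrt{\hat a}-\sqrt a|\le\beta:=3\sqrt{v/n}$. Apply it to $1_A$ and $y1_A$ for all buckets and remaining cells of all predictor sets, with $v=u+D+\log(400W)$. The total failure probability is at most $e^{-u}/2$, and Eq. 3 gives $\beta\le\eta/(8\sqrt W)$.

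A cell inside a bucket has true and empirical probability below $1/(4W)$, so both its scores are below $\lambda/2$. For any other cell, either both scores exceed $\lambda$, or the smaller of the true and empirical means of $y1_A$ is at most $\lambda$. In the latter case,

$$|\hat s(A)-s(A)|\le2\beta\sqrt\lambda+\beta^2+c_F\beta<\eta\lambda,$$

because $1/W\le\lambda$ and $c_F/\sqrt W\le\lambda$. Both inclusions follow. □

Define $h(0)=0$ and $h(k)=(-1)^{k+1}\binom mk/m$ for $k\ge1$. Then $h(1)=1$ and $n\hat\ell(A)=(N_A-h(N_A))\hat v_A$.

**Lemma 2.** *If $n\ge m$ and $N\sim\mathrm{Bin}(n,p)$, then $|\mathbb Eh(N)|\le2/m$.*

*Proof.* Put $a=\sqrt{1-p}$ and $b=\sqrt p$. Then $m\,\mathbb Eh(N)=(1-p)^n-a^{n-m}\zeta$, where

$$\zeta=\sum_{k=0}^m(-1)^k\binom nk\binom mk b^{2k}a^{n+m-2k}.$$

This is the coefficient of $X^nY^m$ in $(aX+bY)^n(aY-bX)^m$. Under the standard complex Gaussian measure on $\mathbb C^2$, monomials are orthogonal and rotations preserve the $L^2$ norm. The polynomial is a rotation of $X^nY^m$, so $|\zeta|\le1$. □

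Let $f_T(x)=\mu_A$ on each leaf $A$ of $T$, and let $g_T=(y-f_T(x))^2$. Thus $L(T)=\mathbb Eg_T$.

**Lemma 3.** *(a) $|\mathcal G|\le e^H$, and each member of $\mathcal G$ has at most $4\Lambda$ leaves.*

*(b) Each DT can be assigned a skeleton and a set $E_T$ of pairs $(x,\omega)$, where $\omega$ is a vector of independent fair signs. Neither assignment depends on the distribution. The members of $\mathcal G$ have at most $e^{32V}$ skeletons. For members with a common skeleton, the sets $E_T$ form a class of VC dimension at most $4V$, and*

$$\mathbb E|g_T-g_{T'}|\le12\,P(E_T\triangle E_{T'}).$$

*Proof.* (a) Put $w=\lfloor4W\rfloor$. Each level has at most $w$ nodes of probability at least $1/(4W)$, and each of these chooses a predictor or stops. Hence $|\mathcal G|\le(q+1)^{dw}\le e^H$. There are at most $dw\le4V$ internal nodes and at most $4\Lambda$ leaves.

(b) Internal nodes with no internal child are disjoint, so there are at most $w$ of them. In the tree formed by the internal nodes, cut the edges immediately below every node with at least two internal children. This leaves at most $2w$ paths, called *segments*. Describe a segment by the triple $(A,A',i)$ consisting of its first cell, its last cell, and the predictor that splits $A'$. The skeleton is the set of these triples.

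There are at most $we^D$ choices of $A'$, at most $2^d\le e^D$ choices of $A$ given $A'$, and $q\le e^D$ choices of $i$. The number of sets of at most $2w$ triples is therefore at most $(e\cdot we^{3D}/(2w))^{2w}\le e^{32V}$.

Call $A\setminus A'$ the *region* of the segment, and call the conditions of $A'$ that are absent from $A$ its *tests*. Regions are disjoint. DTs with a common skeleton differ only in the order of the tests within each segment.

A point in a region enters a leaf at the first test it violates. Name that leaf $\psi_T(x)$ by the segment, the test, and the value of the tested predictor. Outside the regions, the leaf does not depend on the orders, and we use the leaf itself as its name.

Index $\omega$ by all possible pairs $e$ of a triple and one of its tests. Let $\phi_e(x)$ indicate that $x$ lies in the region and violates the test. Let $r_T(e)$ be the position of the test in its segment. Using the standard encoding of a decision list by a halfspace, put

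$$E_T=\Big\{(x,\omega):\sum_e2^{-r_T(e)}\omega_e\phi_e(x)>0\Big\},$$

where the sum runs over the pairs in the skeleton. These are homogeneous halfspaces in at most $4V$ fixed features, which bounds the VC dimension. Within a region, membership is decided by the sign of the first violated test. Hence

$$\alpha:=P(\psi_T\ne\psi_{T'})=2P(E_T\triangle E_{T'}).$$

For each name $a$ with $P(\psi_T=\psi_{T'}=a)>0$, let $\bar\mu_a$ be the mean of $y$ on that event. On $\{\psi_T=a\}$ we have $|f_T-\bar\mu_a|\le P(\psi_{T'}\ne a\mid\psi_T=a)$, and symmetrically for $T'$. So the agreement event contributes at most $2\alpha$ to $\mathbb E|f_T-f_{T'}|$, and its complement at most $\alpha$. Finally, $|g_T-g_{T'}|\le2|f_T-f_{T'}|$. □

**Lemma 4.** *Fix $\mathcal F\subseteq\mathcal G$. In this lemma, let $H$ be any number at least $\max\{V,\log|\mathcal F|\}$, and define $m,\Gamma$ by Eq. 1. If $n\ge m$ and $1\le u\le n$, then with probability at least $1-e^{-u}/2$,*

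$$\max_{T\in\mathcal F}|\hat L(T)-L(T)|\le\varepsilon_n,$$

*where $\varepsilon_n$ has the form given in Theorem 1 for the schedule used.*

*Proof.* For a leaf $A$, let $z_1,\dots,z_{N_A}$ be its recorded responses minus $\mu_A$. Write

$$n\hat\ell(A)=\sum_tz_t^2+R_A.$$

*The remainders.* We have $R_A=0$ if $N_A=0$ and $R_A=-z_1^2$ if $N_A=1$. Otherwise,

$$R_A=\frac{\sum_tz_t^2}{N_A-1}-h(N_A)\hat v_A-\frac{(\sum_tz_t)^2}{N_A-1}.$$

In all cases, $\mathbb E[R_A\mid N_A]=-h(N_A)\sigma_A^2$.

Fix $T$, put $b=2^m/m\ge2$, and condition on the leaf counts. The $R_A$ are then independent. Each is the sum of a term bounded by $2b$ and the last fraction above, which has a universal exponential tail by Hoeffding's inequality. Hoeffding's and Bernstein's inequalities give

$$\Big|\sum_A\big(R_A+h(N_A)\sigma_A^2\big)\Big|\le C(b\sqrt{\Lambda v}+v),$$

except with probability $4e^{-v}$.

The total variation of $h$ is at most $2b$, so $h$ is a difference of two nondecreasing functions with values in $[0,2b]$. Leaves are disjoint, so their counts are coordinates of independent multinomial vectors, one for each schedule class. By (F3), $\sum_Ah(N_A)\sigma_A^2$ is within $Cb\sqrt{\Lambda v}$ of its mean, except with probability $4e^{-v}$. By Lemma 2, that mean has absolute value at most $2\Lambda/m$.

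Take $v=H+u+4$ and a union bound over $\mathcal F$. Eq. 1 gives $b\sqrt{\Lambda H}\le\Gamma$. Thus, except with probability $e^{-u}/4$, every $T\in\mathcal F$ satisfies

$$\Big|\sum_AR_A\Big|\le C\big(\Gamma\sqrt{1+u/H}+u\big). \tag{6}$$

*The main term under the path schedule.* Each record is counted in at most one leaf of $T$. So $\sum_A\sum_tz_t^2$ is a sum of independent $[0,1]$ variables with total mean $nL(T)\le n$. Bernstein's inequality and a union bound show that, after division by $n$, it is within $C(\sqrt{(H+u)/n}+(H+u)/n)$ of $L(T)$, except with probability $e^{-u}/4$.

*The main term under the full schedule.* After division by $n$, it is the empirical mean of $g_T$, which we control by chaining. By Lemma 3 and (F1), the class $\{g_T:T\in\mathcal F\}$ has an internal $2^{-j}$-net in $L^2$ of size at most $e^{CV(j+1)}$, for each $j\ge0$. Let $\pi_jg$ be a nearest net point to $g$. Put $V'=V+u$, and let $J\ge0$ be the least integer with $4^J\ge H/V'$. Decompose

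$$g=\pi_0g+\sum_{j=1}^J(\pi_jg-\pi_{j-1}g)+(g-\pi_Jg).$$

Every term is bounded by one. The term at level $j$ has $L^2$ norm at most $3\cdot2^{-j}$ and at most $e^{CV(j+1)}$ possibilities. The last term has norm at most $2^{-J}$ and at most $e^H$ possibilities. Except with probability $e^{-u}/4$, Bernstein's inequality bounds the total deviation by a constant times

$$\sum_{j=0}^J\Big(2^{-j}\sqrt{\frac{V'(j+1)}n}+\frac{V'(j+1)}n\Big)+2^{-J}\sqrt{\frac{H+u}n}+\frac{H+u}n.$$

Since $(J+1)^2V'\le4^JV'\le4H+V'$, this is at most $C(\sqrt{V'/n}+(H+u)/n)$.

To conclude under either schedule, combine with Eq. 6 and use $H\le\Gamma$ and $u/n\le\sqrt{u/n}$. □

**Proof of Theorem 1.** Work on the event of Lemma 1, so that $\hat T_n\in\mathcal T((1-\eta)\lambda)$. If $n<m$, then $\Gamma/n\ge\Lambda/m^2\ge1$ and the loss bound is trivial. Otherwise apply Lemma 4 to $\mathcal G$, noting that Eq. 3 gives $u\le n$.

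A minimizer over $\mathcal T((1+\eta)\lambda)$ belongs to $\hat{\mathcal T}$. Extend it to a maximal member $T'$ of $\hat{\mathcal T}$, which does not increase its loss. Since $\hat L(\hat T_n)\le\hat L(T')$, the excess loss is at most twice the uniform deviation. □

**Proof of Theorem 2.** (a) Let $u$ be $c$ times the stated minimum. For small $c$ and then large $C$, we have $u\ge1$, Eq. 3 holds, and $\varepsilon_n<\Delta$. The margin makes the three families in Lemma 1 equal. On the event in the proof of Theorem 1, the output is thus maximal in $\mathcal T(\lambda)$ and has excess loss below $\Delta$. It is therefore optimal.

(b) Apply the proof of Theorem 1 with threshold $\lambda_n$, tolerance $\eta_n=n^{-1/4}$ and $u=2\log n$. The corresponding values of $W$ converge, so Eq. 3 eventually holds and $\varepsilon_n\to0$. Moreover, $(1+\eta_n)\lambda_n=\lambda$ and $(1-\eta_n)\lambda_n\uparrow\lambda$. There are finitely many cells, so $\mathcal T((1-\eta_n)\lambda_n)=\mathcal T(\lambda)$ for large $n$. The error probability is eventually at most $n^{-2}$, and Borel–Cantelli applies. □

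**Proof of the upper bound in Theorem 3.** Put

$$\Psi(n)=\sqrt{\frac Vn}+\frac\Lambda{n\log(2+\Lambda/V)}.$$

Take two independent samples of size $n$, where $n$ satisfies Eq. 3 with $u=5$. Compute $\hat{\mathcal T}$ from the first sample, and attach an independent sign vector $\omega_t$ to each of its records. Call two DTs equivalent if they have the same skeleton and their sets $E_T$ contain the same points $(x_t,\omega_t)$. Let $\mathcal F$ contain one representative of each equivalence class in $\hat{\mathcal T}$.

On the event of Lemma 1, Lemma 3 and (F2) give $\log|\mathcal F|\le H':=36Vr$, where $r=\log(en/V)$. Next apply the deviation bound in (F2), with a union bound over skeletons. By Lemma 3, equivalent members of $\mathcal G$ have losses within $C\sqrt{V/n}$ of each other, except with probability $e^{-5}$.

On the second sample, minimize $\hat L$ over $\mathcal F$, using the full schedule and $H'$ in place of $H$. Lemma 4 applies conditionally on the first sample, and the case $n<m$ is trivial as before. With overall probability at least $2/3$, the output is $(\varepsilon',\eta)$-optimal for

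$$\varepsilon'=C\Big(\sqrt{\frac Vn}+\frac{Vr}n+\frac\Lambda{mn}\Big).$$

We have $r^2V/n\le C\sqrt{V/n}$, which absorbs the second term. It also absorbs the third if $\Lambda/V\le r^2$. Otherwise $\Lambda/H'\ge\sqrt{\Lambda/V}/36$, so $m\ge c\log(2+\Lambda/V)$. Hence $\varepsilon'\le C\Psi(n)$.

Finally, $W\log W\le dW\log K\le C\Lambda/\log(2+\Lambda/V)$. So $n=\lceil C\Phi/\eta^2\rceil$ satisfies Eq. 3 and gives $\varepsilon'\le\varepsilon$. □

## APPENDIX B: LOWER BOUND

Lemmas 5 and 6 construct a hard choice of a single split. We then embed a number of independent copies proportional to $dW$ in one screened DT problem.

**Lemma 5.** *For every integer $J\ge2$ and every $a>0$, there are random variables $U\in[0,aJ^2]$ and $S\in\{-1,1\}$ with*

$$\mathbb EU=a,\qquad \mathbb E[SU]\ge a/9,\qquad \mathbb E[SU^t]=0\quad(2\le t\le J+1).$$

*Proof.* By the extremal growth property of the Chebyshev polynomial $T_J$, every polynomial $p$ of degree at most $J$ satisfies

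$$|p(0)|\le T_J\Big(\frac{J^2+1}{J^2-1}\Big)\max_{[1,J^2]}|p|\le\Big(\frac{J+1}{J-1}\Big)^J\max_{[1,J^2]}|p|\le9\max_{[1,J^2]}|p|.$$

The Hahn–Banach and Riesz theorems give a signed measure $\rho$ on $[1,J^2]$ with $\|\rho\|\le9$ and $\int p\,d\rho=p(0)$ for all such $p$. Draw $Z$ from $|\rho|/\|\rho\|$, and let $S$ be the sign of $\rho$ at $Z$. Given $Z$, put $U=aZ$ with probability $1/Z$, and $U=0$ otherwise. Then $\mathbb EU=a$ and $\mathbb E[SU^t]=a^t\int z^{t-1}d\rho/\|\rho\|$ for $t\ge1$. □

Consider a finite measure $\nu$ on records $(v_1,\dots,v_Q,y)$, where $v_i\in[k]\times\{0,1\}$ and $y\in\{0,1\}$. Write $|\nu|$ for its mass and

$$\ell_i(\nu)=\sum_v\nu(v_i=v)\operatorname{Var}_\nu(y\mid v_i=v)\le|\nu|/4.$$

**Lemma 6.** *Let $Q\ge2$, $k\ge1$, $\tau>0$ and $\kappa=k/\log Q$. There are a number*

$$\gamma\ge c\min\Big\{\tau,\ \sqrt{\tau\log Q}+\frac k{\log(2+\kappa)}\Big\}$$

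*and a prior on pairs $(I,\nu)$, with $I$ uniform on $[Q]$, such that:*

1. *Almost surely, $|\nu|\le\tau$, the response is fair under $\nu$, and $\ell_i(\nu)\ge\ell_I(\nu)+\gamma$ for all $i\ne I$.*
2. *No randomized rule observing a Poisson process of intensity $\nu$ guesses $I$ with probability above $0.55$.*

*Proof.* Let $P_i$ be the law of the observation given $I=i$. Suppose a reference law $P_0$ satisfies

$$1+\chi^2(P_i\|P_0)\le Q^{1/1000}\quad\text{for all }i. \tag{7}$$

Then $\chi^2(P_i\|P_0)\le Q/1000$ by Bernoulli's inequality. If $E_i$ is the event of guessing $i$, Cauchy–Schwarz gives $P_i(E_i)\le P_0(E_i)+\sqrt{QP_0(E_i)/1000}$. Averaging over $i$ bounds the success probability by $1/Q+1000^{-1/2}<0.54$. We give two constructions and use the one with the larger gap.

*First construction.* Take mass $\tau$, a fair $y$, and $v_i=(1,b_i)$, with the bits independent given $y$. Let $b_i=y$ with probability $3/4$ for $i\ne I$, and with probability $3/4+\theta$ for $i=I$. The gap is at least $\tau\theta/2$.

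With $P_0$ given by $\theta=0$, we have $1+\chi^2=\exp(16\tau\theta^2/3)$. So $\theta=\min\{1/4,c\sqrt{\log Q/\tau}\}$ satisfies Eq. 7 and gives $\gamma\ge c\min\{\tau,\sqrt{\tau\log Q}\}$. Since $\min\{\tau,\log Q\}\le\sqrt{\tau\log Q}$, this proves the lemma when $\kappa$ is below any fixed constant.

*Second construction.* Let $\kappa$ exceed a large constant, and set

$$J=\lceil\log_2(1000\kappa)\rceil,\qquad a=\min\{\tau/(2k),\ 1/(12J)\}.$$

For $j\in[k]$, draw $(U_j,S_{Ij})$ independently from Lemma 5. Draw independent fair signs $S_{ij}$ for $i\ne I$, and independent fair bits $\xi_{ij}$ for all $i$.

Category $j$ has mass $U_j$. Within it, $y$ is fair and $v_i=(j,b_i)$ for every $i$. If $S_{ij}=1$, then $b_i=y\oplus\xi_{ij}$. Otherwise $b_i$ is an independent fair bit. Hence

$$\ell_i-\ell_I=\frac18\sum_jU_j(S_{Ij}-S_{ij}).$$

For $i\ne I$, the sum has mean at least $ka/9$, and its terms are bounded by $2aJ^2$ in absolute value. By Hoeffding's inequality, the event

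$$|\nu|\le2ka\le\tau\quad\text{and}\quad\min_{i\ne I}(\ell_i-\ell_I)\ge ka/144$$

fails with probability at most $Q\exp(-ck/J^4)=Q^{1-c\kappa/J^4}\le0.01$. Conditioning on it, for each value of $I$, gives property 1 with $\gamma\ge c\min\{\tau,k/J\}$. This changes each $P_i$ by at most $0.01$ in total variation, so it suffices to verify Eq. 7 before conditioning.

Let $P_0$ use the same law for the masses $U_j$, with independent fair signs for all predictors. Under both $P_0$ and $P_i$, the categories are independent, and the count $N$ of a category has the same law.

Let $R_t^\pm$ be the law of $t$ records from category $j$ given $S_{ij}=\pm1$, averaged over the other signs and all the bits $\xi$. Put $R_t=(R_t^++R_t^-)/2$. On $\{N=t\}$, the category has law $P(N=t)R_t$ under $P_0$. Under $P_i$, it has law

$$P(N=t)R_t+\beta_t\frac{R_t^+-R_t^-}2,\qquad \beta_t=\mathbb E\Big[Se^{-U}\frac{U^t}{t!}\Big].$$

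Since $\xi_{ij}$ is fair, $R_t^+=R_t^-$ for $t\le1$. Also $|R_t^+-R_t^-|/2\le R_t$ and $|\beta_t|\le P(N=t)$. The $\chi^2$ divergence of one category is therefore at most $\sum_{t\ge2}|\beta_t|$.

Expand $e^{-U}$. All terms of total degree $2,\dots,J+1$ vanish by Lemma 5, and $U\le J/12$. Thus

$$\sum_{t\ge2}|\beta_t|\le\sum_{t\ge J+2}\frac{(J/6)^t}{t!}\le\sum_{t\ge J+2}(e/6)^t\le2^{-J}.$$

Taking the product over categories gives $1+\chi^2(P_i\|P_0)\le\exp(k2^{-J})\le Q^{1/1000}$. □

**Proof of the lower bound in Theorem 3.** It suffices to treat $\eta=1/2$, the weakest requirement. Fix a learner that uses $n\ge1$ records.

*Parameters.* Choose a power of two $R$ with $W/8<R\le W/4$. By the hypothesis on $W$, it is a product of at most $\lfloor d/2\rfloor$ powers of two, each between $2$ and $K$. Use one *address predictor* for each factor, with that many consecutive integer values. There are $R$ addresses $z$. Put

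$$G=\lfloor d/4\rfloor,\quad Q=\lfloor q/(2G)\rfloor,\quad k=\lfloor K/2\rfloor-1,\quad B=RG,\quad\tau=n/B.$$

Use $G$ groups of $Q$ *candidate predictors*, with values in $\{0,\star\}\cup([k]\times\{0,1\})$. This takes at most $q$ predictors in all, and any others are constant. We have $Q\ge2$ and, up to universal factors, $B\asymp dW$, $k\asymp K$ and $\log Q\asymp\log(eq/d)$.

*The distribution.* For each *block* $b=(z,l)$ with $l\in[G]$, draw $(I_b,\nu_b)$ independently from Lemma 6. Form a measure $\pi$ with three kinds of parts.

- Each address has an *anchor* atom of mass $32G\tau$. All candidates equal $0$ there, and $y=1$.
- Each block $(z,l)$ has a *guard* atom of mass $\tau$ with address $z$. The candidates of group $l$ equal $\star$, the others equal $0$, and $y$ is the parity of the sum of the coordinates of $z$.
- Each block $(z,l)$ also has a part with address $z$, on which group $l$ and $y$ follow $\nu_b$ and all other candidates equal $0$.

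Then $33n\le|\pi|\le34n$. The data distribution is $\pi/|\pi|$.

An anchor has probability at least $32/(34R)>9/(4W)$. So any cell containing an anchor has score at least $F(9/(4W))\ge3\lambda/2$. A cell that fixes the whole address and a nonzero candidate value has probability at most $1/(33B)<1/(4W)$. Its score is below $\lambda/2$ by Eq. 5, and we call it *light*.

*A comparator.* Split on all address predictors. Then, along the zero branch of each address $z$, split on candidate $I_{(z,l)}$ of group $l$, for $l=1,\dots,G$. The depth is at most $d$, and every split has a child containing an anchor. Hence

$$|\pi|L^*(3\lambda/2)\le\sum_b\ell_{I_b}(\nu_b). \tag{8}$$

*An arbitrary DT.* For any DT $T$ and block $b=(z,l)$, let $i_b$ be the first candidate of group $l$ on the path of the anchor of $z$. Put $i_b=1$ if there is none. The whole block follows that path until this candidate is reached.

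We claim that if $T\in\mathcal T(\lambda/2)$, the block contributes at least $\ell_{i_b}(\nu_b)$ to $\int g_T\,d\pi$. There are three cases.

1. No candidate of group $l$ occurs. The block then lies in one leaf. Since $y$ is fair under $\nu_b$, it contributes at least $|\nu_b|/4\ge\ell_{i_b}(\nu_b)$.
2. The address is complete when $i_b$ is split. The nonzero children are light, so they are leaves. The contribution is exactly $\ell_{i_b}(\nu_b)$.
3. The address is incomplete when $i_b$ is split. It cannot be completed below the $\star$ child, because the completing split would have only light children. The guard's leaf therefore consists of the guards of group $l$ over a product set of addresses with a free coordinate. Parity is balanced on this set, so the guard alone contributes $\tau/4\ge\ell_{i_b}(\nu_b)$.

Together with Eq. 8, the claim gives

$$|\pi|\big(L(T)-L^*(3\lambda/2)\big)\ge\gamma\,\#\{b:i_b\ne I_b\}. \tag{9}$$

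*Reduction to guessing.* Suppose the learner succeeds with probability at least $2/3$ on every distribution, for some $\varepsilon\le\gamma/(340\tau)$. Observe a Poisson process of intensity $\pi$. With probability at least $0.99$, it has at least $n$ points. In that case, order them randomly and give the first $n$ to the learner. They are i.i.d. from $\pi/|\pi|$. Read off the guesses $i_b$ from the output, and guess arbitrarily if there are too few points.

By Eq. 9, success makes at least $0.9B$ guesses correct. The expected fraction of correct guesses is thus at least $0.99\cdot(2/3)\cdot0.9>0.55$. However, the part of the process outside $\nu_b$ is independent of $(I_b,\nu_b)$ and of the points generated by $\nu_b$. By Lemma 6, each guess is correct with probability at most $0.55$, a contradiction.

Every successful learner therefore has

$$\varepsilon>\frac\gamma{340\tau}\ge c\min\Big\{1,\ \sqrt{\frac{B\log Q}n}+\frac{Bk}{n\log(2+k/\log Q)}\Big\}\ge c\min\{1,\Psi(n)\}.$$

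For $\varepsilon$ below a universal constant, this forces $n\ge c\,\Phi$. □
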